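# On Near-controllability of a Class of Discrete-time Bilinear Systems with Real Spectrum: A Factorization Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Tie's criterion for the system $x(k+1)=(I+u(k)B)x(k)$, where all eigenvalues of $B$ are real. The criterion says that the system is nearly controllable exactly when $B$ is nonsingular and cyclic and its Jordan blocks have dimension at most two. For sufficiency, real factorization reduces every state transition to the case of a positive quadratic, which is settled by counting sign changes. For necessity, one logarithmic derivative suffices. The proof also yields the control inputs and a bound on their number that does not depend on the states. An example illustrates the computation.

**Index Terms:** discrete-time bilinear systems, near-controllability, real-rooted polynomials, factorization.

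## I. Introduction

Bilinear systems are among the simplest nonlinear control systems, and their controllability has been studied for more than fifty years. In continuous time, Lie algebras supply the main tools [1]. In discrete time, the theory has advanced one class at a time. For instance, [2,3] treat $x(k+1)=(A+u(k)B)x(k)$ with $B$ of rank one. The class considered here is

$$x(k+1)=(I+u(k)B)\,x(k), \tag{1}$$

where $x(k)\in\mathbb R^n$, $B\in\mathbb R^{n\times n}$, and $u(k)\in\mathbb R$.

Such a system may be uncontrollable only because of a negligible set of states. This motivates the following notion, which originates in [4] and is used here in the form given in [6]. *System (1) is nearly controllable if there are sets $\mathcal E,\mathcal F\subset\mathbb R^n$ of Lebesgue measure zero such that every $\xi\notin\mathcal E$ can be steered to every $\eta\notin\mathcal F$ by finitely many inputs.*

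Tie, Cai and Lin [4] proved near-controllability of (1) when the eigenvalues of $B$ are real, nonzero and distinct. Tie and Cai [5] treated the related system $x(k+1)=(A+u(k)I)x(k)$. Tie [6, Theorem 2] then found the necessary and sufficient condition for (1) with real spectrum. Later work applies the root locus to steering in $n+1$ steps, which allows at most one Jordan block of dimension two [7], and studies output versions [8] and inhomogeneous systems [9].

The sufficiency proof in [6] has four stages:

1. A confluent Vandermonde system and a root locus give inputs whose transition matrix is $I$.
2. The implicit function theorem, with a Jacobian formula from [4], gives local transitions.
3. High-order roots of a transition matrix extend these to a whole orthant.
4. An argument from [4] connects the orthants.

The necessity proof uses a calculation with symmetric functions and a lemma from [5] on nonreal roots. We know of no simpler earlier proof of the full criterion, although our account of [7–9] rests on their abstracts.

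In this paper, we replace the four stages by one elementary lemma and the necessity calculation by one identity. No result of [2–9] is used. The complete proof consists of Section II up to the end of the proof of Theorem 2, together with the Appendix. Section III applies the same argument to systems that need not be nearly controllable, and Section IV gives an example.

## II. A Factorization Approach to Near-controllability

In this section, we express state transitions by polynomials and realize them one irreducible factor at a time. All polynomials have real coefficients. We use two standard facts of linear algebra:

- $B$ is *cyclic*, meaning that its minimal and characteristic polynomials agree, if and only if $\xi,B\xi,\dots,B^{n-1}\xi$ is a basis for some $\xi$.
- The multiplicity of an eigenvalue in the minimal polynomial is the dimension of its largest Jordan block.

The inputs $u(0),\dots,u(l-1)$ steer $\xi$ to $p(B)\xi$, where

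$$p(s)=\prod_{k=0}^{l-1}\bigl(1+u(k)s\bigr). \tag{2}$$

Call a polynomial of this form *admissible*. Equivalently, $p(0)=1$ and all roots of $p$ are real. The nonzero inputs are the negative reciprocals of the roots.

**Lemma 1.** *Let $\lambda_1,\dots,\lambda_m$, $m\ge1$, be distinct nonzero real numbers, and put*

$$\omega(s)=s(s-\lambda_1)\cdots(s-\lambda_m). \tag{3}$$

*Then every polynomial $h$ with $h(0)=1$ is congruent modulo $\omega^2$ to an admissible polynomial.*

*Proof.* Factor $h$ into real irreducible polynomials, each equal to $1$ at $0$. Congruences can be multiplied, and products of admissible polynomials are admissible, so it suffices to treat one factor. A linear factor is already admissible. Any other factor is a quadratic $g$ with $g(0)=1$ and no real root, so $g>0$ on $\mathbb R$.

The $m+1$ roots of $\omega$ cut the real line into $m+2$ open intervals. Choose a point $t_j$ in each interval, and set

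$$p=g-K\omega^2,\qquad\text{where } K>\max_j\frac{g(t_j)}{\omega(t_j)^2}. \tag{4}$$

Then $p$ is negative at every $t_j$ and positive at every root of $\omega$. Its sign alternates along these $2m+3$ points, so it has $2m+2$ distinct real roots. These are all its roots, because $\deg p=2m+2$. Since $p(0)=g(0)=1$, the polynomial $p$ is admissible, and $p\equiv g\pmod{\omega^2}$. ∎

The criterion of [6] now follows by expanding the desired displacement in a basis.

**Theorem 2.** *Suppose that all eigenvalues of $B$ are real. System (1) is nearly controllable if and only if $B$ is nonsingular and cyclic and each of its Jordan blocks has dimension at most two. In that case one may take $\mathcal F=\varnothing$ and*

$$\mathcal E=\bigl\{\xi:\ \det[\,\xi\ \ B\xi\ \cdots\ B^{n-1}\xi\,]=0\bigr\}. \tag{5}$$

*Proof.* Necessity is proved in the Appendix. For sufficiency, form $\omega$ from the distinct eigenvalues $\lambda_1,\dots,\lambda_m$ of $B$. The bound on the Jordan blocks gives $\omega(B)^2=0$. Since $B$ is cyclic, $\mathcal E$ is the zero set of a nonzero polynomial and so has measure zero.

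Let $\xi\notin\mathcal E$ and $\eta\in\mathbb R^n$. As $B$ is nonsingular, $B\xi,\dots,B^n\xi$ is a basis, and we can write

$$\eta-\xi=c_1B\xi+\cdots+c_nB^n\xi. \tag{6}$$

Thus $\eta=h(B)\xi$ with $h(s)=1+c_1s+\cdots+c_ns^n$. Lemma 1 gives an admissible $p\equiv h\pmod{\omega^2}$, and then $p(B)\xi=h(B)\xi=\eta$. ∎

**Remark 3.** The idea of placing double roots at the eigenvalues and splitting them along the real axis comes from [6, Lemma 1], where it produces the identity matrix. Forcing real roots by adding a large multiple of a fixed polynomial and counting signs is also a classical device. The observation added here is that the splitting works for every positive quadratic, and that real factorization leaves no other case. The target therefore need not be close to the initial state, or in the same orthant. The conclusion $\mathcal F=\varnothing$, which [6, Remark 4] states with a reference to a further argument in [5], needs no extra step.

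**Remark 4.** A linear factor of $h$ costs one input, and an irreducible quadratic factor costs $2m+2$. Since $\deg h\le n$, every transition in Theorem 2 takes at most $n(m+1)$ steps. We do not claim that this bound is optimal; see [7] for minimum-time questions.

The proof gives the following procedure, in which the gain $K$ is found without trial and error.

**Algorithm 5.** Let $B$ satisfy the conditions of Theorem 2, and let $\xi\notin\mathcal E$ and $\eta\in\mathbb R^n$.

1. Solve the linear system (6) to obtain $h$. If $h=1$, apply the input $0$ and stop.
2. Factor $h$ into real irreducible factors, each equal to $1$ at $0$.
3. Replace each quadratic factor $g$ by $g-K\omega^2$, with $K$ as in (4).
4. For each root $r$ of each resulting factor, apply the input $-1/r$. The order does not matter.

## III. Nearly-controllable Subspaces

A *controllable region* is a set of states each of which can be steered to each other one. When the criterion fails, there may still be controllable regions of lower dimension. Such regions are constructed in [6, Section III] under the name of nearly-controllable subspaces, and further ones are found in [9]. In this section, we show how the present argument describes them without Jordan coordinates. Nothing here is needed for Theorem 2.

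Put $V(\xi)=\operatorname{span}\{B\xi,\dots,B^n\xi\}$. By the Cayley–Hamilton theorem, this subspace is $B$-invariant, and every state reachable from $\xi$ lies in $\xi+V(\xi)$.

**Theorem 6.** *Suppose that the eigenvalues of $B$ are real and not all zero, and form $\omega$ from the distinct nonzero ones. A state $\xi$ lies in a controllable region with more than one state if and only if $B\xi\ne0$ and $\omega(B)^2\xi=0$. In that case the largest controllable region containing $\xi$ is*

$$R(\xi)=\{\eta\in\xi+V(\xi):\ V(\eta)=V(\xi)\},$$

*and it has full measure in the affine space $\xi+V(\xi)$.*

*Proof.* Suppose that $B\xi\neq0$ and $\omega(B)^2\xi=0$. Every $\eta\in\xi+V(\xi)$ has the form $h(B)\xi$ with $h(0)=1$, so it is reachable from $\xi$ by Lemma 1. It also satisfies $\omega(B)^2\eta=0$ and $V(\eta)\subseteq V(\xi)$.

If $V(\eta)=V(\xi)$, then $\xi\in\eta+V(\eta)$, and the same argument steers $\eta$ to $\xi$. Conversely, if $\eta$ can be steered to $\xi$, then $V(\xi)\subseteq V(\eta)$. Hence $R(\xi)$ consists exactly of the states that can be reached from $\xi$ and steered back. It is therefore the largest controllable region containing $\xi$.

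Let $d=\dim V(\xi)\ge1$, and choose a $d\times d$ minor of $[\,B\eta\ \cdots\ B^n\eta\,]$ that is nonzero at $\eta=\xi$. This minor is a nonzero polynomial on $\xi+V(\xi)$, and it vanishes at every point of that space outside $R(\xi)$. So $R(\xi)$ has full measure, and in particular contains more than one state.

Finally, suppose that $\xi$ shares a controllable region with another state. Then $B\xi\ne0$, and a round trip gives a nonconstant admissible $p$ with $p(B)\xi=\xi$. The monic polynomial $f$ of least degree with $f(B)\xi=0$ divides both $p-1$ and the characteristic polynomial of $B$. Its roots are thus eigenvalues of $B$, and they have multiplicity at most two by Lemma 8 in the Appendix. Hence $f$ divides $\omega^2$, and $\omega(B)^2\xi=0$. ∎

## IV. Example

**Example 7.** Take the data of [6, Example 13]:

$$B=\begin{bmatrix}2&1&-5\\0&2&-4\\0&0&-2\end{bmatrix},\qquad \xi=\begin{bmatrix}0\\0\\-1\end{bmatrix},\qquad \eta=\begin{bmatrix}27\\21\\12\end{bmatrix}.$$

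Here $\omega(s)=s(s^2-4)$. We follow Algorithm 5.

**Step 1.** We have $B\xi=[5\ \ 4\ \ 2]^T$, $B^2\xi=[4\ \ 0\ \ {-4}]^T$ and $B^3\xi=[28\ \ 16\ \ 8]^T$. Solving (6) gives

$$h(s)=1+\tfrac{29}{8}s-\tfrac58s^2+\tfrac{13}{32}s^3.$$

**Step 2.** The real factorization is $h(s)=(1+u(0)s)\,g(s)$, with $u(0)\approx3.817$ and $g(s)\approx1-0.1916s+0.1064s^2$.

**Step 3.** At the points $-3,-1,1,3$ we have $g<3$ and $\omega^2\ge9$, so $K=1$ satisfies (4).

**Step 4.** The negative reciprocals of the roots of $g-\omega^2$ are approximately

$$0.464,\quad 0.552,\quad 3.823,\quad -4.022,\quad -0.538,\quad -0.472.$$

Together with $u(0)$, these inputs steer $\xi$ to $\eta$ in 7 steps. The sequence given in [6] has 29 steps.

## V. Conclusions

For real spectrum, the near-controllability criterion for system (1) rests on two facts about real-rooted polynomials. A positive quadratic becomes real-rooted when a large multiple of $\omega^2$ is subtracted, and a nonconstant admissible polynomial never takes the value $1$ with multiplicity three or more at a real point. These facts also give the control inputs and the controllable regions. Nonreal eigenvalues are not treated, since the sign count requires the roots of $\omega$ to be real.

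## VI. Appendix

The next lemma uses the identity behind Laguerre's classical inequality $p'^2-pp''\ge0$ for real-rooted polynomials.

**Lemma 8.** *If $p$ is admissible and nonconstant, then every real root of $p-1$ has multiplicity at most two.*

*Proof.* Suppose that $p(\lambda)=1$ and $p'(\lambda)=p''(\lambda)=0$ for some real $\lambda$. No factor of (2) vanishes at $\lambda$, and

$$0=\frac{p'(\lambda)^2-p(\lambda)p''(\lambda)}{p(\lambda)^2}=-\Bigl(\frac{p'}{p}\Bigr)'(\lambda)=\sum_{k=0}^{l-1}\frac{u(k)^2}{(1+u(k)\lambda)^2}.$$

So every $u(k)$ is zero and $p$ is constant, a contradiction. ∎

*Proof of Necessity of Theorem 2.* Let (1) be nearly controllable with exceptional sets $\mathcal E$ and $\mathcal F$. Choose distinct states $\xi,\eta\notin\mathcal E\cup\mathcal F$.

By (2) and the Cayley–Hamilton theorem, every state reachable from $\xi$ lies in $\xi+\operatorname{span}\{B\xi,\dots,B^n\xi\}$. This affine space contains $\mathbb R^n\setminus\mathcal F$, so it is all of $\mathbb R^n$. Hence the matrix $B\,[\,\xi\ \ B\xi\ \cdots\ B^{n-1}\xi\,]$ is invertible, and $B$ is nonsingular and cyclic.

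Now steer $\xi$ to $\eta$ and back. This gives an admissible $p$ with $p(B)\xi=\xi$. Since $\eta\ne\xi$, some input is nonzero, so $p$ is nonconstant. As $p(B)$ commutes with $B$, it fixes each vector of the basis $\xi,B\xi,\dots,B^{n-1}\xi$. Thus $p(B)=I$, and the minimal polynomial of $B$ divides $p-1$. The roots of the minimal polynomial are real, so by Lemma 8 they have multiplicity at most two. Every Jordan block of $B$ therefore has dimension at most two. ∎

## References

[1] D. L. Elliott, *Bilinear Control Systems: Matrices in Action*. Springer, 2009.

[2] T. Goka, T. J. Tarn, and J. Zaborszky, "On the controllability of a class of discrete bilinear systems," *Automatica*, vol. 9, pp. 615–622, 1973.

[3] M. E. Evans and D. N. P. Murthy, "Controllability of a class of discrete time bilinear systems," *IEEE Trans. Automat. Control*, vol. 22, pp. 78–83, 1977.

[4] L. Tie, K.-Y. Cai, and Y. Lin, "On uncontrollable discrete-time bilinear systems which are 'nearly' controllable," *IEEE Trans. Automat. Control*, vol. 55, pp. 2853–2858, 2010.

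[5] L. Tie and K.-Y. Cai, "On near-controllability and stabilizability of a class of discrete-time bilinear systems," *Systems Control Lett.*, vol. 60, pp. 650–657, 2011.

[6] L. Tie, "On near-controllability, nearly-controllable subspaces, and near-controllability index of a class of discrete-time bilinear systems: a root locus approach," *SIAM J. Control Optim.*, vol. 52, pp. 1142–1165, 2014. Statement numbers refer to arXiv:1401.6651.

[7] L. Tie, "On near-controllability of discrete-time bilinear systems using a minimum-time control," in *Proc. IEEE Conf. Decision and Control*, 2016.

[8] L. Tie, "Output-controllability and output-near-controllability of driftless discrete-time bilinear systems," *SIAM J. Control Optim.*, vol. 58, pp. 2114–2142, 2020.

[9] L. Tie, "Controllability and near-controllability of a class of discrete-time inhomogeneous bilinear systems," *Int. J. Control*, 2021.
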